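# A SHORT PROOF THAT THE AVERAGE NUMBER OF SELF-DUAL SIMPLEX STEPS IN SMALE'S MODEL IS BOUNDED BY A FUNCTION OF THE SMALLER DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $\rho(m,n)$ be the average number of steps of the self-dual simplex algorithm, started from the vector of ones, on a linear program with $m$ constraints and $n$ variables drawn from Smale's spherically symmetric model. Megiddo proved that $\rho(m,n)$ is bounded by a function of $\min(m,n)$. We give a short, self-contained proof of this theorem. His four types of bases are replaced by the vertices of one polyhedron, and the estimate reduces to a beta integral. The resulting bound is $\rho(m,n)\le (d+2)(8\sqrt{d+1})^{d+1}$, where $d=\min(m,n)$.

*Key words:* Self-dual simplex algorithm, average-case analysis, Gaussian polyhedra.

## 1. Introduction

This paper concerns the self-dual simplex algorithm of Dantzig [7], which is Lemke's algorithm [10] applied to a linear program. The starting vector is the usual one, $e=(1,\dots,1)^{\mathrm T}$. Smale [14] showed that, for spherically symmetric data, the expected number of steps satisfies

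$$\rho(m,n)\le c(m)(\ln n)^{m(m+1)}.$$

Blair [4] obtained another polylogarithmic bound by counting undominated columns. Megiddo [12] then removed the dependence on $n$ altogether:

$$\rho(m,n)\le C(\min(m,n)).$$

Dadush and Huiberts [6, Section 1.1] list this as the best known bound for this algorithm and model, and we know of no proof other than the original one.

Bounds depending only on the smaller dimension are also known for other algorithms. Adler, Karp and Shamir [1] proved them for constraint-by-constraint methods, and quadratic bounds hold for lexicographic variants of the self-dual method [2, 3, 15]. These results do not cover the starting vector $e$. Borgwardt's polynomial bound [5] concerns both a different algorithm and a different model.

Megiddo divides the bases into four types and writes the probability of each as an integral over random matrices. To bound these integrals he estimates the mean and variance of the volume of a random simplex, and of the Gaussian measure of a translated random cone that is correlated with it.

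Our argument needs none of this. The parameter of the algorithm never exceeds its initial value, and that value is, up to sign, a single coefficient of the problem. We discard the primal constraints and, if this coefficient belongs to the objective function, the dual constraint containing it. The remaining constraints define a polyhedron independent of the coefficient. It then suffices to count the vertices of this polyhedron that lie below an independent normal level. Their expected number is $O(1/n)$ for fixed $m$, which pays for the $m+n$ choices of the coefficient.

Several ingredients are borrowed. The normalized parameter $\delta$, the aim of gaining a factor $\delta^{-k}$, and the passage through Mills' ratio to a beta integral come from [12, Section 3]. Proposition 3.1 is a known fact about the hyperplane through Gaussian points; compare Hug, Munsonius and Reitzner [9, Theorem 3.2]. We prove it by a rotation like that of Leroux and Rademacher [11, Theorem 7]. Charging a face to its lowest vertex is a standard device (see Seidel [13]), and deleting a sample point to gain independence is familiar from Efron [8]. Our contribution is the reduction in Section 2 and the direct estimate that it permits.

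Sections 2 and 3 contain the whole proof. Section 4 is a supplement, which recovers Megiddo's statements about the individual types of bases.

## 2. Preliminaries

The problem is to maximize $c^{\mathrm T}x$ subject to $Ax\le b$ and $x\ge0$, where $A\in R^{m\times n}$ has columns $a_1,\dots,a_n$ and $m,n\ge1$. We write $e$ for a vector of ones of any dimension. The algorithm works with the $m+n$ equations

$$s=b+\lambda e-Ax,\qquad r=A^{\mathrm T}y+\lambda e-c. \tag{1}$$

The variables $x_j,s_i$ are *primal*, the variables $y_i,r_j$ are *dual*, and the complementary pairs are $(x_j,r_j)$ and $(s_i,y_i)$. By an *artificial basis* we mean a basis of (1) consisting of $\lambda$ and one member of every pair except one, the *missing pair*. It is *feasible* if its basic solution is nonnegative. We denote by $\lambda_B$ the value of $\lambda$ in the basic solution of $B$, and by $T$ the number of feasible artificial bases.

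In Smale's model, $A$ and $(b,c)$ are independent and spherically symmetric. Multiplying either by a positive number does not change which bases are feasible. As in [12], we therefore take all entries of $A,b,c$ to be independent standard normal variates. We write $\phi$ and $\Phi$ for their density and distribution function, and $\Psi=1-\Phi$.

The algorithm moves through feasible artificial bases, and with probability one it repeats none. The quantity estimated in [12, 14], and here, is

$$\rho(m,n)=E[T].$$

(Counting a final pivot that removes $\lambda$ would add at most one.) The substitution $(A,b,c)\mapsto(-A^{\mathrm T},-c,-b)$ interchanges the two halves of (1), so $\rho(m,n)=\rho(n,m)$.

Let $\lambda_0=\max\{c_1,\dots,c_n,-b_1,\dots,-b_m\}$.

**Proposition 2.1.** *Every feasible artificial basis $B$ satisfies $\lambda_B\le\lambda_0$.*

**Proof.** At the basic solution, complementarity and (1) give

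$$0=x^{\mathrm T}r+y^{\mathrm T}s=x^{\mathrm T}(\lambda_Be-c)+y^{\mathrm T}(b+\lambda_Be).$$

If $\lambda_B>\lambda_0$, both vectors in parentheses are strictly positive, so $x=0$ and $y=0$. All $m+n$ components of $r$ and $s$ are then positive, and hence basic. This leaves no room in $B$ for $\lambda$. ∎

For $j=1,\dots,n$, let $Q_j$ be the dual feasible region with the $j$th column deleted:

$$Q_j=\{(y,\lambda)\in R^{m+1}:\ y\ge0,\ \lambda\ge0,\ a_l^{\mathrm T}y+\lambda\ge c_l\ \text{ for all } l\ne j\}.$$

It is defined by $m+1$ sign constraints and $n-1$ *column constraints*, and it is independent of $(b,c_j)$. The last coordinate $\lambda(v)$ of a point $v$ is called its *height*.

With probability one, exactly $m+1$ constraints are tight at each vertex of $Q_j$. Indeed, suppose that $m+2$ constraints are tight at a point, $p$ of them column constraints. The tight sign constraints leave only $p-1$ free coordinates. The corresponding $p$ entries of $c$ must therefore lie in a proper subspace of $R^p$ determined by $A$, and this has probability zero.

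Say that an artificial basis is *attached* to a vertex $v$ of $Q_j$ if all its nonbasic dual variables, except possibly $r_j$, vanish at $v$. Put $K=(m+2)2^{m+1}$.

**Proposition 2.2.** *With probability one, the following hold for every $j$.*

(i) *At most $K$ artificial bases are attached to any vertex of $Q_j$.*

(ii) *Every feasible artificial basis $B$ is attached to a vertex $v$ of $Q_j$ with $\lambda(v)\le\lambda_B$.*

**Proof.** (i) An artificial basis is determined by its set of nonbasic dual variables, with the member of the missing pair marked. For a basis attached to $v$, this set is drawn from at most $m+2$ variables, namely $r_j$ and the dual variables whose constraints are tight at $v$. A set of $m+2$ elements has $K$ subsets with one marked element.

(ii) Consider the face of $Q_j$ on which the nonbasic dual variables of $B$, other than $r_j$, vanish. It contains the point $(y,\lambda_B)$ given by the basic solution. Since this face is a nonempty polyhedron in the nonnegative orthant, the height attains its minimum over the face at a vertex. This is the required vertex of $Q_j$. ∎

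Let $N_j(t)$ be the number of vertices of $Q_j$ of height at most $t$, and define

$$W(m,n)=E\sum_{v}\Psi(\lambda(v)),$$

where the sum is over the vertices of $Q_1$.

**Corollary 2.3.** $\rho(m,n)\le K(m+n)\,W(m,n)$.

**Proof.** By the two propositions, $T\le KN_j(\lambda_0)$ holds simultaneously for all $j$. If $\lambda_0=c_j$, we use this index $j$. If $\lambda_0=-b_i$, we use the index $1$. In either case,

$$T\le K\Big(\sum_{j=1}^nN_j(c_j)+\sum_{i=1}^mN_1(-b_i)\Big).$$

In each term the level is standard normal and independent of the polyhedron, so each term has expectation $W(m,n)$. ∎

## 3. An estimation of $W(m,n)$

A vertex is the solution of $m+1$ tight constraints, and the columns not involved in a given choice of constraints are independent of that solution. For a fixed point $(y,\lambda)$, the variate $c_l-a_l^{\mathrm T}y$ is normal with mean zero and variance $1+\|y\|^2$. Hence each uninvolved column constraint holds, independently of the others, with probability

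$$\Phi(\delta),\qquad\text{where }\ \delta=\frac{\lambda}{\sqrt{1+\|y\|^2}}. \tag{2}$$

We first find the joint distribution of $\delta$ and $y$.

**Proposition 3.1.** *Let $k\ge0$, and let $(y,\lambda)\in R^{k+1}$ solve $Xy+\lambda e=h$, where the entries of $X\in R^{(k+1)\times k}$ and $h\in R^{k+1}$ are independent standard normal variates. Then $\delta$ is independent of $y$ and is normal with mean zero and variance $1/(k+1)$. Moreover, $y$ is distributed as $z/\zeta$, where $(z,\zeta)$ is standard normal in $R^k\times R$.*

**Proof.** Multiply the system by a fixed orthogonal matrix that takes $e$ to $(0,\dots,0,\sqrt{k+1})^{\mathrm T}$. It becomes

$$Gy=g,\qquad \sqrt{k+1}\,\lambda=\gamma-f^{\mathrm T}y,$$

where the entries of $G,g,f,\gamma$ are again independent standard normal variates. The first $k$ equations determine $y$ with probability one. Given $y$, the last equation makes $\lambda$ normal with mean zero and variance $(1+\|y\|^2)/(k+1)$. This proves the first assertion.

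The vector $(y,-1)$ spans the kernel of the matrix $[\,G\ \ g\,]$. This random line has a rotation-invariant distribution, so it is distributed as the line spanned by $(z,-\zeta)$. This proves the second assertion. ∎

We shall use two elementary properties of Mills' ratio on $t\ge0$:

$$\frac{\Psi(t)}{\phi(t)}\ \text{ is decreasing},\qquad \frac{\Psi(t)}{\phi(t)}\ge\frac1{1+t}. \tag{3}$$

The first follows from $\Psi(t)/\phi(t)=\int_0^\infty\exp(-tu-u^2/2)\,du$. For the second, integrate from $t$ to infinity the inequality

$$-\frac{d}{du}\,\frac{\phi(u)}{1+u}=\frac{1+u+u^2}{(1+u)^2}\,\phi(u)\le\phi(u).$$

**Proposition 3.2.** *For $y$ as in Proposition 3.1 and every $t\ge0$,*

$$E\,\Psi\big(t\sqrt{1+\|y\|^2}\big)\le(k+1)^{k/2}\,\frac{\Psi(t)^{k+1}}{\phi(t)^k}.$$

**Proof.** The first part of (3) gives $\Psi(t\sqrt{1+\|y\|^2})\le\Psi(t)\exp(-t^2\|y\|^2/2)$. Write $y=z/\zeta$ and integrate over $z$. The Cauchy–Schwarz inequality $(1+t)^2\le(1+\zeta^2)(1+t^2/\zeta^2)$ then yields

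$$E\exp(-t^2\|y\|^2/2)=E\big[(1+t^2/\zeta^2)^{-k/2}\big]\le\frac{E\big[(1+\zeta^2)^{k/2}\big]}{(1+t)^k}.$$

For $1\le i\le k$ we have $E[\zeta^{2i}]=1\cdot3\cdots(2i-1)\le i^i\le k^i$. Thus $E[(1+\zeta^2)^k]\le(k+1)^k$, and the numerator above is at most $(k+1)^{k/2}$. Finally, $(1+t)^{-k}\le(\Psi(t)/\phi(t))^k$ by the second part of (3). ∎

**Proposition 3.3.** *For all $m,n\ge1$,*

$$n\,W(m,n)\le 2\cdot4^m(m+1)^{(m+1)/2}.$$

**Proof.** Consider first the vertices of positive height. If such a vertex has $k$ positive coordinates $y_i$, then it has $k+1$ tight column constraints, so $0\le k\le\min(m,n-2)$. There are $\binom mk\binom{n-1}{k+1}$ choices of these coordinates and columns.

Each choice gives a system as in Proposition 3.1, for which $\delta$ has density $\sqrt{k+1}\,(2\pi)^{k/2}\phi(t)^{k+1}$. Its solution is a vertex of positive height only if $\delta>0$ and the other $n-k-2$ column constraints hold. By (2), the independence of $\delta$ and $y$, and Proposition 3.2, the choice contributes to $W(m,n)$ at most

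$$
\begin{aligned}
E\Big[\mathbf 1_{\{\delta>0\}}\,\Phi(\delta)^{n-k-2}\,\Psi\big(\delta\sqrt{1+\|y\|^2}\big)\Big]
&\le C_k\int_0^\infty\Phi(t)^{n-k-2}\,\Psi(t)^{k+1}\phi(t)\,dt\\
&\le C_k\int_0^1u^{n-k-2}(1-u)^{k+1}\,du=\frac{C_k}{n\binom{n-1}{k+1}},
\end{aligned}
$$

where $C_k=(2\pi)^{k/2}(k+1)^{(k+1)/2}$. Since $1+\sqrt{2\pi}<4$, all the vertices of positive height together contribute at most

$$\frac1n\sum_{k=0}^m\binom mkC_k\le\frac{4^m(m+1)^{(m+1)/2}}{n}. \tag{4}$$

A vertex of height zero is determined by $\lambda=0$ and $m$ of the other $m+n-1$ constraints. At least $n-m-1$ column constraints are uninvolved, and by (2) each holds with probability $\frac12$. As $\Psi(0)=\frac12$, these vertices contribute at most

$$\binom{m+n-1}{m}2^{m-n}=\frac{m+1}{m+n}\binom{m+n}{m+1}2^{m-n}\le\frac{4^m(m+1)}{n}.$$

This does not exceed the right-hand side of (4), and the proposition follows. ∎

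**Theorem 3.4** (Megiddo's theorem, with an explicit constant). *In Smale's model, for all $m,n\ge1$,*

$$\rho(m,n)\le(d+2)\big(8\sqrt{d+1}\big)^{d+1},\qquad d=\min(m,n).$$

**Proof.** By symmetry we may assume $m\le n$. Corollary 2.3 then gives $\rho(m,n)\le2Kn\,W(m,n)$. Now apply Proposition 3.3 and substitute $K=(m+2)2^{m+1}$. ∎

## 4. The estimation of the individual types of bases

In [12], $V_i(m,n,k)$ denotes the probability that a specified artificial basis of type $i$ and order $k$ is feasible ($i=1,\dots,4$). For fixed $m$ and admissible $k$, the number of such bases grows like $n^{k+1}$ for type 1 and like $n^k$ for the other types. Theorem 3.4 therefore implies that $n^{k+1}V_1$ and $n^kV_3$ are bounded, which is Theorems 3.17 and 4.1 of [12].

Types 2 and 4 are the artificial bases with exactly $m-1$ primal variables. Let $T'$ be the number of these that are feasible. The next theorem implies that $n^kV_4$ and $n^kV_2$ tend to zero, which is Theorems 5.1 and 5.2 of [12].

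**Theorem 4.1.** *In Smale's model with $m$ fixed, $E[T']\to0$ as $n\to\infty$.*

**Proof.** Condition on $A$ and $c$. This fixes the polyhedra $Q_j$ and the bases attached to their vertices. Let $B$ be an artificial basis with $m-1$ primal variables, and let $u\in R^m$ be a unit vector orthogonal to the corresponding columns of $[\,A\ \ I\,]$. Since $B$ is a basis, $u^{\mathrm T}e\ne0$, and (1) gives $\lambda_B=-u^{\mathrm T}b/u^{\mathrm T}e$. Thus $\lambda_B$ is conditionally normal with variance at least $1/m$, and its density is at most $\sqrt m$.

If $\lambda_0=-b_i$, then $T'\le KN_1(-b_i)$. If $\lambda_0=c_j$, then each feasible $B$ is attached to a vertex $v$ of $Q_j$ with $\lambda_B\in[\lambda(v),c_j]$. Summing over $i$ and $j$, we obtain

$$E[T']\le Km\,W(m,n)+K\sqrt m\;n\,E\sum_v\big(c_1-\lambda(v)\big)^+,$$

where $v$ ranges over the vertices of $Q_1$.

Fix $L>0$. The quantity $E[(c_1-t)^+]=\int_t^\infty\Psi(\tau)\,d\tau$ is at most $1$ for $t\ge0$. For $t\ge L$ it is at most $\Psi(t)/L$, because $\Psi(\tau)\le\phi(\tau)/\tau$. By (2), the expected number of vertices of height below $L$ is at most $\binom{m+n}{m+1}\Phi(L)^{n-m-2}$. Since $c_1$ is independent of $Q_1$,

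$$E[T']\le Km\,W(m,n)+K\sqrt m\left(\frac{n\,W(m,n)}{L}+n\binom{m+n}{m+1}\Phi(L)^{n-m-2}\right).$$

By Proposition 3.3, $nW(m,n)$ is bounded. Let $n$, and then $L$, tend to infinity. ∎

## 5. Conclusion

The proof of Theorem 3.4 uses primal feasibility only once, to obtain $\lambda_B\le\lambda_0$. The boundedness of $\rho(m,n)$ for fixed $m$ is thus a property of the dual region. On the average, only boundedly many of its vertices lie below the initial value of the parameter, so the route that the algorithm takes need not be examined.

Ignoring the route is costly in terms of $m$. Our constant grows superexponentially, as does the one in [12], and we claim no improvement in this respect. In particular, the argument does not settle the question raised in [12] of whether the starting vector $e$ gives a polynomial expected number of steps.
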